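# The breakdown value of the $L_1$ estimator in hierarchical loglinear models: the price of binary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Under independence in a two-way table, the $L_1$ estimator has the maximal breakdown value (Hubert 1997). We determine how much of this optimality survives in hierarchical loglinear models for complete multi-way tables, when only the counts are contaminated. First we show that $L_1$ reaches at least a quarter of the maximal value if every variable has three or more levels. Next we find the exponent of its breakdown value in the $2^m$ table with all interactions up to order $d$, with an error bound valid for all $1\le d<m$. Finally, for any table with $b$ binary variables, we prove that the largest factor by which $L_1$ falls short, over all hierarchical models, is $\exp\{\gamma b+O((b+1)^{1/3})\}$, where $\gamma\approx0.104$.

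## Keywords

$L_1$ regression, breakdown value, contingency tables, hierarchical model, uncertainty principle.

## 1 Introduction

Consider a complete $m$-way table whose variables have $c_1,\dots,c_m\ge2$ levels. It has $n=c_1\cdots c_m$ cells $x=(x_1,\dots,x_m)$. A hierarchical loglinear model is given by a nonempty class $\mathcal F$ of subsets of $\{1,\dots,m\}$. It states that the expected frequencies satisfy

$$\log\mu(x)=\sum_{F\in\mathcal F}f_F(x), \tag{1}$$

where $f_F$ depends only on the variables in $F$. Let $V$ be the linear space of functions of the form (1). If all counts are positive, the $L_1$ estimator selects an element of $V$ with the smallest sum of absolute deviations from the log counts.

Hubert (1997) proved that for two-way independence no regression equivariant estimator has a higher breakdown value than $L_1$. The estimator has since been used to detect outliers under general loglinear models (Kuhnt et al. 2014). For general designs it need not be optimal (Mizera and Müller 1999, Dwork et al. 2007). We ask how large its deficiency can be under (1).

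Earlier bounds for models with interactions concern binary tables with terms up to order $d$, where the maximal breakdown value is $2^{-d-1}$. Chen and De (2020) showed that a fraction of outliers of order $9^{-d}$ can be tolerated. More generally, a moment comparison $\|f\|_{L_2}\le C^d\|f\|_{L_1}$ gives the lower bound $C^{-2d}/4$ by the Cauchy–Schwarz inequality. One can take $C=2.69076$ (Eskenazis and Ivanisvili 2020); see Ivanisvili and Xie (2026) for recent work on this constant. We will see that no bound depending only on $d$ can give the correct exponent when $d$ is proportional to $m$. In that range, the analogous concentration problem for the $L_2$ norm was solved by Polyanskiy and Samorodnitsky (2019). Their result covers squares of polynomials, whereas breakdown involves polynomials of arbitrary sign.

Section 2 recalls the maximal breakdown value. In Section 3 we prove the inequality on which all our lower bounds rest. Section 4 shows that $L_1$ loses at most a factor 4 if no variable is binary. In Section 5 we obtain matching exponents for binary tables with all interactions up to a given order. For instance, when $d=m/2$ the $L_1$ estimator breaks down at about $2^{0.355m}$ cells, whereas $2^{m/2-1}$ is attainable. The last section determines the exponential rate of the worst loss for tables of any shape.

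## 2 Maximal breakdown value for hierarchical models

As in Hubert (1997), only the responses may be contaminated. The breakdown value is $k/n$, where $k$ is the smallest number of log counts whose replacement can make the estimate unbounded. Put

$$D=\min_{F\in\mathcal F}\ \prod_{j\notin F}c_j .$$

The following benchmark is a routine consequence of known results.

**Theorem 1** *The maximal breakdown value of regression equivariant estimators under (1) is $k_{\max}/n$, where $k_{\max}=\lceil D/2\rceil$.*

**Proof:**

In a linear model with fixed design, the maximum is $\lceil D'/2\rceil/n$, where $D'$ is the smallest size of the support of a non-zero $f\in V$ (Müller 1995, Mili and Coakley 1996, Mizera and Müller 1999). Fixing the variables of a set $F\in\mathcal F$ and taking the indicator of the resulting cells gives $D'\le D$.

The reverse inequality follows by induction on $m$. If $f$ does not depend on $x_1$, it consists of $c_1$ equal non-zero slices, which belong to the model generated by the sets $F\setminus\{1\}$. Otherwise two slices have a non-zero difference, which belongs to the model generated by the sets $F\setminus\{1\}$ with $1\in F$. In both cases the support has at least $D$ cells. $\square$

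## 3 The $L_1$ estimator

Write $\|f\|=\sum_x|f(x)|$. We call a set $M$ of cells *critical* if

$$\sum_{x\in M}|f(x)|\ge\tfrac12\|f\|\quad\text{for some non-zero }f\in V. \tag{2}$$

The breakdown value of the $L_1$ estimator is $\varepsilon^*=k^*/n$, where $k^*$ is the smallest size of a critical set (He et al. 1990, Ellis and Morgenthaler 1992, Mizera and Müller 1999). Here breakdown means that the set of minimizers can be made unbounded. A rule for choosing among minimizers changes $k^*$ by at most one.

To bound $k^*$ from below, we must show that no $f\in V$ concentrates on a small set. For $0<z<1$, call a vector $\beta\in[0,1]^c$ *$z$-admissible* if

$$\sum_{y=1}^c\frac{\beta_y-z}{1-z\beta_y}\le0. \tag{3}$$

Each term increases with $\beta_y$, so decreasing the entries preserves admissibility. The next theorem reduces the problem to a condition on one variable at a time.

**Theorem 2** *Let $\theta>0$. For each $j$, let $0<A_j\le1$ and $0<z_j<1$ be such that $(A_jp_1^\theta,\dots,A_jp_{c_j}^\theta)$ is $z_j$-admissible for every probability vector $p$. Then, for every $f\in V$ and every set $M$ of cells,*

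$$\sum_{x\in M}|f(x)|\le\frac{Z\,|M|^\theta}{A_1\cdots A_m}\,\|f\|,\qquad\text{where }Z=\max_{F\in\mathcal F}\prod_{j\notin F}z_j. \tag{4}$$

**Proof:**

We construct an analytic family of contractions adapted to $f$ and apply the maximum principle.

*Step 1: one variable.* Given a $z$-admissible $\beta$, we construct $c\times c$ matrices $P_u$, analytic in the complex disc $|u|<1$ and real for real $u$, such that

$$\sum_x|P_u(x,y)|\le1\quad\text{for all }y\text{ and }u, \tag{5}$$

$$\sum_yP_0(x,y)=0\quad\text{for all }x, \tag{6}$$

$$P_z(y,y)-\sum_{x\ne y}|P_z(x,y)|\ge\beta_y\quad\text{for all }y. \tag{7}$$

By increasing the entries of $\beta$, we may assume equality in (3). Denote the terms of (3) by $r_y$, so that $-1<r_y\le1$ and $\sum_y r_y=0$. Put

$$B_y(u)=\frac{u+r_y}{1+r_yu},\qquad \pi_x=\frac{(1+r_x)^2}{\sum_y(1+r_y)^2}.$$

Then $|B_y|\le1$ in the disc, $B_y(0)=r_y$ and $B_y(z)=\beta_y$. Define

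$$P_u(x,y)=\tfrac14\big(1+B_y(u)\big)^2\,1_{\{x=y\}}-\tfrac14\big(1-B_y(u)\big)^2\,\pi_x .$$

The left side of (5) is at most $\frac14(|1+B_y|^2+|1-B_y|^2)=\frac12(1+|B_y|^2)\le1$. Relation (6) holds because $\sum_y(1-r_y)^2=\sum_y(1+r_y)^2$. The left side of (7) equals $\frac14(1+\beta_y)^2-\frac14(1-\beta_y)^2=\beta_y$.

*Step 2: a seminorm.* Let $g$ be a real function of $(x_j,\dots,x_m)$, and let $g_y$ be its slice at $x_j=y$. Define recursively

$$N(g)=\max\Big\{\sum_y\beta_yN(g_y):\ \beta\text{ is $z_j$-admissible}\Big\},$$

with $N(g)=|g|$ when no variables are left. Since the $\beta_y$ are nonnegative, $N$ is a seminorm. For every nonempty subset $M$ of the domain of $g$,

$$N(g)\ge A_j\cdots A_m\,|M|^{-\theta}\sum_{x\in M}|g(x)|. \tag{8}$$

This follows by induction, on taking $\beta_y=A_j(|M_y|/|M|)^\theta$, where the $M_y$ are the slices of $M$.

*Step 3: an adapted kernel.* By a *kernel* on the variables $j,\dots,m$ we mean a family of matrices

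$$K_{\mathbf u}(x,y)=\prod_{i=j}^mP^{(i;\,x_j,\dots,x_{i-1})}_{u_i}(x_i,y_i),\qquad |u_i|<1.$$

The $i$th factor is a matrix from Step 1 for a $z_i$-admissible vector, and that vector may depend on the earlier coordinates of $x$. Write $\mathbf z=(z_j,\dots,z_m)$. We claim that for every real $g$ there is a kernel with

$$\|K_{\mathbf z}\,g\|\ge N(g). \tag{9}$$

This is trivial when no variables are left. For the induction step, take a vector $\beta$ attaining the maximum in $N(g)$, and use its matrix $P$ as the first factor. For each level $x$ of variable $j$, put $\tilde g_x=\sum_yP_{z_j}(x,y)g_y$. In the rows that start with $x$, use as the remaining factors a kernel satisfying (9) for $\tilde g_x$. The triangle inequality for $N$ and (7) give

$$\|K_{\mathbf z}\,g\|\ge\sum_xN(\tilde g_x)\ge\sum_y\Big(P_{z_j}(y,y)-\sum_{x\ne y}|P_{z_j}(x,y)|\Big)N(g_y)\ge N(g).$$

*Step 4: the maximum principle.* Take a kernel on all $m$ variables that satisfies (9) for $f$. Summing successively over $x_m,\dots,x_1$ and using (5) gives $\sum_x|K_{\mathbf u}(x,y)|\le1$. Hence

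$$\|K_{\mathbf u}f\|\le\|f\|. \tag{10}$$

For fixed $x$, the kernel is a product of functions of the separate $y_j$. Therefore $(K_{\mathbf u}f_F)(x)$ contains a factor $\sum_{y_j}P_{u_j}(x_j,y_j)$ for every $j\notin F$. By (5), (6) and Schwarz's lemma, this factor has modulus at most $c_j|u_j|$. The remaining factor is bounded.

Now put $\mathbf u(\omega)=(z_1^\omega,\dots,z_m^\omega)$ for $\operatorname{Re}\omega>0$. Since $f=\sum_Ff_F$, we obtain $\|K_{\mathbf u(\omega)}f\|\le C_fZ^{\operatorname{Re}\omega}$, with $C_f$ independent of $\omega$. Let $\epsilon_x$ be the sign of $(K_{\mathbf z}f)(x)$. Then

$$\Phi(\omega)=Z^{-\omega}\sum_x\epsilon_x\,(K_{\mathbf u(\omega)}f)(x)$$

is bounded and analytic for $\operatorname{Re}\omega>0$. By (10), $|\Phi|\le Z^{-\tau}\|f\|$ on the line $\operatorname{Re}\omega=\tau$. For $0<\tau<1$, the Phragmén–Lindelöf principle for bounded functions on a half-plane gives the same bound at $\omega=1$. Letting $\tau\to0$ yields $\|K_{\mathbf z}f\|\le Z\|f\|$. Together with (8) and (9), this proves (4). $\square$

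### Remark

Families of contractions are combined with complex analysis in Eskenazis and Ivanisvili (2020), where the family is the heat semigroup. Letting each factor depend on the preceding coordinates was suggested by quantum algorithms that identify an element of a known set (Kothari 2014), their weighted decision tree versions (Beigi and Taghavi 2020), and the transducers of Belovs et al. (2024). No result from these papers is used in the proof.

## 4 Tables without binary variables

**Lemma 1** *Let $p$ be a probability vector of length $c$. Then $(p_1^\theta,\dots,p_c^\theta)$ is $c^{-\theta}$-admissible if $c\ge3$ and $0<\theta\le1/3$, and also if $c\ge4$ and $\theta=1/2$.*

**Proof:**

Write $\beta_y=p_y^\theta$ and $z=c^{-\theta}$. First let $\theta=1/2$ and $c\ge4$, so that $z\le1/2$. Then

$$\frac{\beta_y^2-z^2}{2z(1-z^2)}-\frac{\beta_y-z}{1-z\beta_y}=\frac{(\beta_y-z)^2(1-z\beta_y-2z^2)}{2z(1-z^2)(1-z\beta_y)}\ge0.$$

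Summing over $y$ gives (3), since $\sum_y(\beta_y^2-z^2)=0$.

Next let $\theta=1/3$ and $c\ge3$, and put $u_y=z\beta_y=(p_y/c)^{1/3}$. The sum in (3) is an increasing affine function of $\sum_y(1-u_y)^{-1}$, and it vanishes for uniform $p$. It thus suffices to show that the uniform vector maximizes $\sum_y(1-u_y)^{-1}$.

The derivative with respect to $p_y$ is $1/\{3c\,u_y^2(1-u_y)^2\}$, which is infinite at $p_y=0$. A maximizer is therefore interior, and $u_y(1-u_y)$ does not depend on $y$. If the $u_y$ were not all equal, they would take two values $u$ and $1-u$, with one of them, say $u$, occurring at least twice. This gives the contradiction

$$\frac13\ge\frac1c=\sum_yu_y^3\ge\min_{0\le u\le1}\{2u^3+(1-u)^3\}=6-4\sqrt2>\frac13 .$$

Finally, we show that (3) is preserved when $\beta$ and $z$ are raised to a power $\tau\in(0,1)$. With $\beta_y=e^{-2v}$ and $z=e^{-2\zeta}$, a term of (3) equals $\sinh(\zeta-v)/\sinh(\zeta+v)$. Raising to the power $\tau$ multiplies it by $G(v-\zeta)/G(v+\zeta)$, where $G(u)=\sinh(\tau u)/\sinh u$ and $G(0)=\tau$. Since

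$$(\log G)''(u)=\frac1{\sinh^2u}-\frac{\tau^2}{\sinh^2\tau u}\le0,$$

this multiplier increases with $v$. The term is positive for $v<\zeta$ and negative for $v>\zeta$. Hence each new term is at most $G(0)/G(2\zeta)$ times the old one. By continuity this also holds for $\beta_y=0$, and summing completes the proof. $\square$

**Theorem 3** *If every variable has at least three levels, then $k^*\ge k_{\max}/4$ under every hierarchical model. If every variable has at least four levels, then $k^*\ge k_{\max}/2$.*

**Proof:**

Apply Theorem 2 with $A_j=1$ and $z_j=c_j^{-\theta}$, where $\theta=1/3$, resp. $\theta=1/2$. Then $Z=D^{-\theta}$, so a critical set satisfies $1/2\le(|M|/D)^\theta$. Thus $4k^*\ge D/2$, resp. $2k^*\ge D/2$. The left sides are integers, so $D/2$ may be rounded up. $\square$

### Remark

These factors depend neither on the number of variables nor on the order of the interactions. We do not claim that they are sharp. The next section shows that no constant factor is possible with two levels.

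## 5 Binary tables

Code the levels as $\pm1$, and let $\mathcal F$ consist of all sets of $d$ variables. We call this the *model of order $d$*. Its space $V$ consists of the polynomials of degree at most $d$. With $s=m-d\ge1$, Theorem 1 gives $k_{\max}=2^{s-1}$.

For $0\le\sigma\le1$, define

$$H(\sigma)=-\rho\log\rho-(1-\rho)\log(1-\rho),\qquad\rho=\tfrac12\big(1-\sqrt{1-\sigma^2}\big).$$

The substitution $\sigma=1/\cosh t$ gives

$$H(\sigma)=\log(2\cosh t)-t\tanh t,\qquad H'(\sigma)=t/\sinh t. \tag{11}$$

Hence $H$ is strictly convex, with $H(0)=0$, $H(1)=\log2$ and $H'(1)=1$.

**Theorem 4** *Consider the model of order $d$ for the $2^m$ table, with $1\le d<m$. Put $\sigma=(m-d)/m$, $Q=\max\{1,(d\sigma^2)^{1/3}\}$ and $E=Q\log(2e/\sigma)$. Then*

$$mH(\sigma)-3E\ \le\ \log k^*\ \le\ mH(\sigma)+68E. \tag{12}$$

The lower bound requires a binary counterpart of Lemma 1.

**Lemma 2** *For $t,\zeta>0$, put*

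$$\lambda=\frac{\sinh t}{t},\qquad a=\cosh t-\lambda\log(2\cosh t),\qquad\xi=\frac{\zeta}{1+3e^t\zeta^2}.$$

*Then $0.3e^{-t}\le a\le e^{-t}$, and a binary variable satisfies the hypothesis of Theorem 2 with*

$$z=e^{-2\zeta},\qquad\theta=2\lambda\xi,\qquad A=e^{-2(\zeta-\xi+a\xi)}.$$

**Proof:**

With $y=e^{-2t}$ we have

$$1-ae^t=\frac{1-y}{\log(1/y)}\cdot\frac{\log(1+y)}{y}.$$

The first factor is at most $(1+y)/2$, and $(1+y)\log(1+y)\le2y\log2$ by convexity. So $0\le1-ae^t\le\log2$, which gives the bounds on $a$. In particular $A<1$.

Put $W(p)=a-\lambda\log p\ge a$, with $W(0)=\infty$. We first show that

$$W(p)\,W(1-p)\ge1. \tag{13}$$

For $0<p<1$, write the two probabilities as $e^{\pm u}/(2\cosh u)$ with $u\ge0$. The product in (13) equals $\{a+\lambda\log(2\cosh u)\}^2-\lambda^2u^2$. The function

$$a+\lambda\log(2\cosh u)-\sqrt{1+\lambda^2u^2}$$

vanishes at $u=t$. For $u>0$, its derivative has the sign of $\sinh u-\lambda u$, which is the sign of $u-t$. The function is therefore nonnegative, and (13) follows.

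We have $Ap^\theta=e^{-2v(p)}$, where $v(p)=\zeta+\xi(W(p)-1)>0$. Each term of (3) equals $\tanh(\operatorname{artanh}\beta_y-\operatorname{artanh}z)$. For two levels, (3) is thus equivalent to

$$\tanh v(p)\,\tanh v(1-p)\ge\tanh^2\zeta. \tag{14}$$

This is clear if both values of $W$ are at least 1. Otherwise let $w\in[a,1)$ be the smaller one. By (13), the other is at least $1/w$. So it suffices to prove

$$\tanh(\zeta+X)\tanh(\zeta-Y)\ge\tanh^2\zeta,\qquad X=\xi(1/w-1),\quad Y=\xi(1-w).$$

By the addition formula for $\tanh$, this is equivalent to $\coth Y-\coth X\ge2\coth2\zeta$. Note that $1/Y-1/X=1/\xi$ and $X\le\zeta(1/a-1)$. Using $1/u\le\coth u\le1/u+u/3$, we find

$$\coth Y-\coth X-2\coth2\zeta\ \ge\ \frac1\xi-\frac X3-\frac1\zeta-\frac{4\zeta}3\ \ge\ \zeta\Big(3e^t-1-\frac1{3a}\Big)\ \ge\ 0.\qquad\square$$

**Proof of Theorem 4:**

*Lower bound.* Put $\ell=\frac12\log2$. Apply Theorem 2 and Lemma 2 to a critical set $M$. Here $Z=e^{-2s\zeta}$, so taking logarithms in (4) gives $-\ell\le d\zeta+\xi(\lambda\log|M|+ma-m)$. Dividing by $\xi$, we obtain

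$$s\le\lambda\log|M|+ma+\frac\ell\zeta+3e^t\zeta(d\zeta+\ell). \tag{15}$$

This holds for all $t,\zeta>0$, and also when $d=0$.

For the rest of this proof, choose $t$ such that $\cosh t=1/\sigma$. Then $e^t\le2/\sigma$, and with (11) we get

$$a+\lambda H(\sigma)=\sigma,\qquad\frac1{\lambda\sigma}=t\coth t\le1+t\le\log(2e/\sigma). \tag{16}$$

Take $\zeta=\sigma/(4Q)$. Since $d\sigma^2\le Q^3$ and $Q\ge1$, (15) and (16) yield

$$mH(\sigma)-\log|M|\le\Big(4\ell Q+\frac{3d\sigma^2}{8Q^2}+\frac{3\ell\sigma}{2Q}\Big)\log(2e/\sigma)\le3E.$$

*Upper bound.* We construct a square $f=g^2$ concentrated on a Hamming ball. The idea comes from the Krawtchouk polynomial method of McEliece et al. (1977); see also Polyanskiy and Samorodnitsky (2019). Let

$$S(x)=\sum_ix_i,\qquad S_0=m\tanh t=\sqrt{m^2-s^2},\qquad\phi_j(x)=\binom mj^{-1/2}\sum_{|J|=j}\ \prod_{i\in J}x_i .$$

The $\phi_j$ are orthonormal for the uniform distribution, whose $L_2$ norm we denote by $\|\cdot\|_2$. They satisfy $S\phi_j=\alpha_j\phi_{j-1}+\alpha_{j+1}\phi_{j+1}$, where $\alpha_j=\sqrt{j(m+1-j)}$.

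Put $q=\lfloor d/2\rfloor$ and $L=\lfloor\sqrt{d/Q}\rfloor+1$, so that $2\le L\le q+2$. Let $\psi(u)=\sin^2\pi u$ on $[0,1]$ and $\psi=0$ elsewhere. Define

$$g=\sum_jg_j\phi_j,\qquad g_j=\psi\Big(\frac{q+1-j}{L}\Big).$$

Only the indices $q+2-L\le j\le q$ contribute, so $g^2\in V$. Moreover $\|g\|_2^2\ge3L/8\ge(L+1)/4$. The coefficient of $\phi_j$ in $(S-S_0)g$ is

$$\tfrac12S_0(g_{j-1}-2g_j+g_{j+1})+(\alpha_j-\tfrac12S_0)g_{j-1}+(\alpha_{j+1}-\tfrac12S_0)g_{j+1}. \tag{17}$$

At most $L+1$ of the second differences are non-zero. Each has modulus at most $2\pi^2/L^2$, because $\psi'$ is Lipschitz with constant $2\pi^2$. Since $L^2\ge d/Q$ and $S_0^2\le2dm$, the first terms of (17) form a vector of Euclidean norm at most

$$\frac{2\pi^2S_0}{L^2}\,\|g\|_2\le\frac{4\pi^2mQ}{S_0}\,\|g\|_2 .$$

The other terms involve $\alpha_j$ only for $q+2-L\le j\le q+1$. In this range $s-1\le m+1-2j\le s+2(L-1)$. Also $(L-1)s\le mQ$ and $(L-1)^2\le m$. Hence

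$$4\alpha_j^2-S_0^2=2m+1+s^2-(m+1-2j)^2$$

lies between $-8mQ$ and $4m$, and so $|2\alpha_j-S_0|\le8mQ/S_0$. As $4\pi^2+8<48$ and $m/S_0=\coth t$, we conclude that

$$\|(S-S_0)g\|_2\le\eta\|g\|_2,\qquad\eta=48Q\coth t.$$

By Chebyshev's inequality, the set $M=\{x:S(x)\ge S_0-\sqrt2\,\eta\}$ carries at least half of $\sum_x g(x)^2$. It is therefore critical. Finally, (11) and (16) give

$$|M|\le e^{-t(S_0-\sqrt2\eta)}\sum_xe^{tS(x)}=e^{mH(\sigma)+\sqrt2\,t\eta}\le e^{mH(\sigma)+68E}.\qquad\square$$

### Remarks

1. If $(m-d)/m$ tends to $\sigma\in(0,1)$, then $m^{-1}\log k^*\to H(\sigma)$. By strict convexity this is smaller than the exponent $\sigma\log2$ of $k_{\max}$. For example, $H(1/2)\approx0.355\log2$.

2. If $d\to\infty$ and $d/m\to0$, then $\varepsilon^*=e^{-(1+o(1))d}$, compared with the maximal value $2^{-d-1}$. A lower bound on $\varepsilon^*$ that does not involve $m$ therefore cannot exceed $e^{-(1+o(1))d}$. Since $H(\sigma)>\log2-(1-\sigma)$, such a bound is exponentially too small in the setting of Remark 1.

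3. If $s/\sqrt m\to\infty$ and $s/m\to0$, then $\log k^*\sim(s^2/2m)\log(m/s)$. In this range $k^*=k_{\max}^{o(1)}$.

4. Fixed positive weights $w(x)$ on the absolute residuals do not help. Take $M$ and $f$ satisfying (2), and average $\sum_Mw|f|-\sum_{M^c}w|f|$ over the $2^m$ images of $(M,f)$ under sign changes of the variables. The average is nonnegative, so one image of $M$ is critical for the weighted estimator.

When $s=O(\sqrt m)$, the error term in (12) is at least of the order of the main term. The next theorem gives the order of $k^*$ itself for $s\le\sqrt{m/2}$. It is quadratic in $s$, although $k_{\max}=2^{s-1}$.

**Theorem 5** *Under the model of order $m-s$ for the $2^m$ table, with $1\le s\le m$, we have $k^*\ge s^2/14-1$. If $m>2(s-1)^2$, then also $k^*\le2(s-1)^2+2$.*

**Proof:**

A function $f$ has degree at most $m-s$ exactly when $g=x_1\cdots x_mf$ is orthogonal to all polynomials of degree less than $s$. Since $|g|=|f|$, we can work with $g$ in (2).

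*Lower bound.* We first discard variables, as is done for oracle identification (see Kothari 2014). Put $k=k^*+1$. Adding at most one cell to a smallest critical set gives a set $M$, with $|M|\le k$, that carries strictly more than half of $\|g\|$ for some such $g$. Choose a set $J$ of fewer than $k$ variables on which the cells of $M$ are distinct. This can be done by repeatedly adding a variable that separates two cells not yet separated.

Let $\bar g$ be the marginal sum of $g$ on $J$, and let $\bar M$ be the projection of $M$. Each fibre contains at most one cell of $M$, so the triangle inequality gives

$$\sum_{\bar M}|\bar g|-\sum_{\bar M^c}|\bar g|\ \ge\ \sum_M|g|-\sum_{M^c}|g|\ >\ 0.$$

Thus $\bar g\ne0$, and $\bar g$ is still orthogonal to polynomials of degree less than $s$. Hence $|J|\ge s$, and $\bar M$ is critical for the model of order $|J|-s$ on $|J|$ variables. Apply (15) to that table with $t=\frac12\log k$ and $\zeta=1/(3\sqrt k)$. Since $\lambda\log k\le\sqrt k$ and $a\le1/\sqrt k$, we get

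$$s\le(2+3\ell+\tfrac13)\sqrt k+\ell<\sqrt{14k}.$$

*Upper bound.* We adapt the dual polynomial of Špalek (2008). Put $r=s-1$ and $\tau_j=1+2j^2$ for $0\le j\le r$. Let $e_0=1$ and

$$e_j=\frac{2(-1)^j}{\tau_j}\binom{2r}{r+j}\Big/\binom{2r}{r},\qquad1\le j\le r.$$

If $R$ is a polynomial of degree at most $r$, then $\{R(\tau_j)-R(0)\}/\tau_j$ is an even polynomial in $j$ of degree less than $2r$. Its central difference of order $2r$ vanishes, which means that

$$\sum_{j=0}^re_j\{R(\tau_j)-R(0)\}=0. \tag{18}$$

By assumption $\tau_r\le m$. Let layer $\tau$ consist of the cells in which exactly $\tau$ of the first $\tau_r$ coordinates are $-1$ and all remaining coordinates are $+1$. Define $g$ by spreading the mass $e_j$ evenly over layer $\tau_j$ and the mass $-\sum_je_j$ over layer 0, with $g=0$ elsewhere.

The average over layer $\tau$ of a polynomial of degree at most $r$ is a polynomial in $\tau$ of degree at most $r$. So (18) gives the required orthogonality. The absolute mass on layers 0 and 1 exceeds that on the other layers by at least

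$$\sum_{j\ge0}e_j+1-\sum_{j\ge1}|e_j|=2-2\sum_{j\text{ odd}}|e_j|\ge2-2\Big(\frac23+\frac{\pi^2}8-1\Big)>0.$$

These two layers therefore form a critical set of $1+\tau_r=2r^2+2$ cells. $\square$

## 6 Tables of arbitrary shape

We now combine Sections 4 and 5. Let

$$\gamma=\max_{0\le\sigma\le1}\{\sigma\log2-H(\sigma)\}\approx0.104.$$

By (11), the maximum is attained at $\sigma_0=1/\cosh t_0\approx0.411$, where $t_0/\sinh t_0=\log2$.

**Theorem 6** *There is an absolute constant $C$ such that, for every complete table with exactly $b$ binary variables and any number of other variables,*

$$\Big|\log\max_{\mathcal F}\frac{k_{\max}}{k^*}-\gamma b\Big|\le C(b+1)^{1/3},$$

*where the maximum is taken over all hierarchical models for the table.*

**Proof:**

Take any hierarchical model, and put $\theta=\frac13(b+1)^{-1/3}$ and $z_j=c_j^{-\theta}$. Then $Z=D^{-\theta}$. By Lemma 1, we can take $A_j=1$ in Theorem 2 whenever $c_j\ge3$.

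For the binary variables, use Lemma 2 with $t=t_0$ and $\zeta=\frac12\theta\log2$, so that $e^{-2\zeta}=2^{-\theta}$. Then $\lambda=1/\log2$, and (16) gives $a\log2=\gamma$. The exponent $2\lambda\xi$ in Lemma 2 is at most $2\lambda\zeta=\theta$. Replacing it by $\theta$ decreases the entries, and so preserves admissibility. Moreover,

$$\log(1/A)=2(\zeta-\xi+a\xi)\le2\zeta(a+3e^{t_0}\zeta^2)\le\theta(\gamma+e^{t_0}\theta^2).$$

Theorem 2 gives $1/2\le A^{-b}(k^*/D)^\theta$. Since $k_{\max}\le D$,

$$\log\frac{k_{\max}}{k^*}\le\gamma b+e^{t_0}b\,\theta^2+\frac{\log2}\theta\le\gamma b+C(b+1)^{1/3}.$$

For the reverse inequality we may assume $b\ge2$, because $k_{\max}\ge k^*$. Put $s=\lceil\sigma_0b\rceil$, so that $1\le s<b$. Let $\mathcal F$ consist of all sets that contain every non-binary variable and exactly $b-s$ binary variables. Then $k_{\max}=2^{s-1}$.

Any polynomial of degree at most $b-s$ in the binary variables, multiplied by the indicator of one configuration of the other variables, belongs to $V$. So $k^*$ is at most its value for the model of order $b-s$ in the $2^b$ table. Theorem 4 gives $\log k^*\le bH(s/b)+O(b^{1/3})$. Since $0\le H'\le1$ and $0\le s-\sigma_0b\le1$,

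$$\log\frac{k_{\max}}{k^*}\ge(s-1)\log2-bH(s/b)-O(b^{1/3})\ge\gamma b-O(b^{1/3}).\qquad\square$$

### Remark

Over any family of tables, the $L_1$ estimator thus stays within a constant factor of the maximal breakdown value under all hierarchical models if and only if the number of binary variables is bounded. In the worst case, each binary variable asymptotically costs a factor $e^\gamma\approx1.11$.
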